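# Waiting for the Truth: Long-Run Learning from Biased Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A central system wants the weighted average of its agents' private model parameters, while each agent wants the global model close to his own. For many uniform agents with a common mean, the one-shot PAID mechanism of Hao and Duan leaves a quarter of the uninformed error. We ask how much of this error must remain if the conversation continues while the system keeps deploying its current best estimate.

We show that waiting can replace payments and commitment. For symmetric priors with a common mean and any number of agents, an exact equilibrium leaves only a fraction $\varepsilon$ of the uninformed error after $O(\log(1/\varepsilon))$ rounds. For general priors with densities bounded above and below, we determine the smallest long-run error over all public protocols and equilibria as the agents' weights become small. For uniform agents of normalized bias $b<1$, it is a fraction $b^3$ of the uninformed error, against $(1+3b^2)/4$ for PAID. We also find the price of this accuracy. For unbiased uniform agents, holding the discounted error to a fraction $r\in[1/4,1]$ forces a long-run fraction of $\frac{16}{27}(1-r)^3$, and this curve is asymptotically attained.

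**KEYWORDS:** Truthful learning, Biased agents, Dynamic cheap talk, Mechanism design.

## 1 INTRODUCTION

A bank or a hospital network that trains a shared model rarely deploys it only once. It puts a version into service, consults its branches again, and updates. Each branch prefers a model fitted to its own data. Since its report is diluted in the average, it wants to exaggerate in every round.

Hao and Duan [11, 12] study a single round. Their PAID mechanism asks each agent for an interval containing his parameter, in the manner of Crawford and Sobel [8] and Alonso *et al.* [1]. Its outer intervals stay wide however many intervals are used. Kawamura [13] shows that such communication becomes binary as the number of agents grows. For one sender and one decision, Alonso and Rantakari [2] show that even a mediator cannot improve on the infinite partition. The federated learning literature restores truthfulness by payments (e.g., [5, 6]). This leads to our first question:

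- *Q1. Without payments or commitment, can repeated deployment bring the global model close to the true weighted average?*

The closest work is by Golosov *et al.* [10]. They obtain full revelation of a fixed state from one expert with a sufficiently small constant bias, using trigger strategies to discipline the receiver. We borrow their idea that distant types should pool first and separate later. Our setting has many senders who watch each other, each wishing to exaggerate by a factor of about $N$, and a receiver who always uses its current best estimate.

Other dynamic studies treat interval equilibria with one sender [7], delay by senders informed about a common state [9], or a state that keeps changing [15]. Our lower bounds use the martingale view of conversation in [3]. They also use the fact, familiar from [14], that types who want the same thing must be indifferent among their messages. To our knowledge, none of these works answers Q1 or our second question:

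- *Q2. How much error is permanent, and what does removing the rest cost in the early rounds?*

Our main results are as follows.

- *Almost exact learning by waiting.* In our WAIT mechanism (Waiting As Incentive for Truthfulness), a larger claim affects the model for a shorter expected time. For symmetric priors with a common mean, it reaches any accuracy in logarithmically many rounds, for every $N$ and every discount factor (Theorem 4.2).
- *The optimal long-run error.* We associate an explicit *blind interval* with each agent. Up to lower-order terms, the best error over all protocols is that of pooling these intervals and revealing everything else (Theorem 5.5).
- *The trade-off between early and eventual accuracy.* For identical symmetric priors, we find the whole asymptotic frontier (Theorem 6.1). For uniform priors, PAID is one of its endpoints.

Sections 2 and 3 give the model and benchmarks. Sections 4–6 present the three results, Section 7 works an example, and Section 8 concludes. All proofs are in the appendices.

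## 2 SYSTEM MODEL & PROBLEM OVERVIEW

### 2.1 System Model of Repeated Deployment

There are $N\ge2$ agents with weights $w_i>0$ summing to one. Agent $i$ privately knows a fixed parameter $\theta_i\in[A_i,B_i]\subseteq[0,1]$. The parameters are independent, with means $\mu_i$, variances $\sigma_i^2$, and densities satisfying $1/M\le f_i\le M$ on $[A_i,B_i]$. Write
$$S=\sum_iw_i\theta_i,\qquad c=\mathbb E S,\qquad \kappa=\sum_iw_i^2 .$$
We call $c$ the *consensus*. Equal weights give $\kappa=1/N$. Below, constants $C$ and $O(\cdot)$ depend only on $M$.

The system deploys a model in rounds $t=0,1,\dots$. Each deployment is preceded by finitely many public stages. In a stage, either a public lottery is drawn or some agents simultaneously send costless messages. All alphabets are countable. A *protocol* specifies the next stage as a function of the transcript.

Let $H_t$ be the transcript at deployment $t$, with $H_{-1}$ empty. The system deploys
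$$a_t=\mathbb E[S\mid H_t]=\sum_iw_iq_{i,t},\qquad q_{i,t}=\mathbb E[\theta_i\mid H_t]. \tag{1}$$
For a discount factor $\delta\in(0,1)$, agent $i$ minimizes $(1-\delta)\sum_t\delta^t\,\mathbb E(\theta_i-a_t)^2$.

### 2.2 Dynamic Bayesian Game Formulation

In an *equilibrium*, every type's strategy is optimal and (1) holds at every transcript of positive probability. The system needs no commitment: (1) is its best response, and a prescribed silence can be played as babbling.

In our constructions every possible transcript has positive probability. They are therefore perfect Bayesian equilibria once types who have lied continue optimally.

The probability of a transcript factors across agents, so the parameters remain independent given $H_t$. Hence the system's error in round $t$ is
$$L_t=\mathbb E(S-a_t)^2=\sum_iw_i^2\,\mathbb E(\theta_i-q_{i,t})^2 ,$$
which is nonincreasing in $t$. We study the *long-run error* and the *discounted error*,
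$$L_\infty=\lim_tL_t,\qquad \bar L=(1-\delta)\sum_t\delta^tL_t .$$

## 3 TWO BENCHMARK SCHEMES: BABBLING AND PAID

If nothing is learned, the error in every round is $L^{\rm bab}=\sum_iw_i^2\sigma_i^2$. This is of order $\kappa$, since $\sigma_i^2\ge1/(12M^2)$.

Running PAID once and then staying silent is also an equilibrium. For a uniform prior, define the *normalized bias*
$$b_i=\frac{2|\mu_i-c|}{B_i-A_i}.$$
If $b_i<1-w_i$, then by [11, Corollary 4.5 and Proposition 4.6] agent $i$ contributes to PAID's error the amount
$$w_i^2\sigma_i^2\cdot\frac{1-w_i}{4-w_i}\left(1+\frac{3b_i^2}{(1-w_i)^2}\right). \tag{2}$$
The factor multiplying $w_i^2\sigma_i^2$ tends to $(1+3b_i^2)/4$ as $w_i\to0$.

## 4 OUR NEW MECHANISM DESIGN: WAIT

In this section the priors are symmetric about a common mean. We shift that mean to $0$, so that $\theta_i\in[-R_i,R_i]$.

**Definition 4.1 (WAIT for symmetric priors).** Fix $\eta\in(0,1)$ and an integer $K\ge1$.

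- *Step 1.* Cut the range of $|\theta_i|$ into $K$ *bands* at $x_{i,0}=0$ and $x_{i,k}=(k+1)R_i/(K+1)$, for $1\le k\le K$. Let $m_{i,k}$ be the mean of $|\theta_i|$ on band $k$, and put $g_{i,k}(x)=m_{i,k}(2x-w_im_{i,k})$. Define $D_{i,k}>0$ by
$$D_{i,k+1}\,g_{i,k+1}(x_{i,k})=D_{i,k}\,g_{i,k}(x_{i,k}),\qquad \max_kD_{i,k}=\eta. \tag{3}$$
Let $T$ be the least integer with $\delta^T\le\min_{i,k}D_{i,k}$.
- *Step 2.* Before deployment $0$, all agents simultaneously announce their bands. A public lottery then selects the early branch with probability $\eta$ and the late branch otherwise.
- *Step 3.* In the early branch, each agent $i$ who announced band $k$ is called independently with probability
$$p_{i,k}=\big(D_{i,k}-(1-\eta)\delta^T\big)/\eta .$$
The called agents at once announce their signs simultaneously. In the late branch, all agents announce their signs simultaneously just before deployment $T$. Nothing else is ever said.

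**Theorem 4.2.** *Truthful reporting is an equilibrium of WAIT for all $N$, all weights and all $\delta\in(0,1)$. For every $\varepsilon\in(0,1)$, one can choose $\eta$ and $K$ so that*
$$L_t\le\varepsilon L^{\rm bab}\quad\text{for all }t\ge T,\qquad T\le1+\frac{C\log(2/\varepsilon)}{\log(1/\delta)} .$$

Announcing a band does not move the model, because the sign is still unknown. The number $D_{i,k}$ is the expected discounted time for which the sign is in use. For a small agent, (3) makes it about inversely proportional to the claimed magnitude, which cancels the gain from exaggerating.

## 5 PERFORMANCE ANALYSIS FOR GENERAL BIASED AGENTS

We now drop symmetry and the common mean.

**Definition 5.1 (Blind interval).** If $c\notin(A_i,B_i)$, let $J_i=[A_i,B_i]$. If $c=\mu_i$, let $J_i=\{c\}$. Otherwise, let $J_i$ be the unique subinterval of $[A_i,B_i]$ that has $c$ as an endpoint and satisfies $\mathbb E[\theta_i\mid\theta_i\in J_i]=\mu_i$. Put
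$$\varphi_i=\mathbb E\big[(\theta_i-\mu_i)^2\mathbf 1\{\theta_i\in J_i\}\big].$$

Suppose $c<\theta_i<\mu_i$. This agent wants the model to rise, but revealing his parameter would lower it. He therefore hides among higher types. The interval $J_i$ adds just enough of them to make hiding worthwhile.

### 5.1 WAIT for General Distributions

**Definition 5.2 (Pauses and turns).** A *pause with factor* $\lambda\in(0,1]$ publicly draws a bounded integer $n\ge0$ with $\mathbb E\delta^n=\lambda$ and lets $n$ deployments pass in silence.

A *turn* cuts one agent's range into finitely many intervals, called *cells*. It asks a fixed list of questions of the form "is your parameter in this cell?", separated by pauses. The first yes ends the questions, and the last question decides between the two remaining cells.

Consider one agent who has not yet spoken, and drop his index. Let $a$ be the current model, and let $\nu(x,y)=\mathbb E[\theta\mid x<\theta<y]$, with $\nu(x,x)=x$.

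**Lemma 5.3.** *Let $A=l_n<\dots<l_1<a-w$ and $a+w<u_1<\dots<u_{n'}=B$, with $n,n'\ge1$. Suppose that*
$$\nu(l_1,a+w)<\mu<\nu(a-w,u_1). \tag{4}$$
*Then there are $x\in[a-w,a+w]$ and a turn with cutoffs $l_n,\dots,l_1,x,u_1,\dots,u_{n'}$ in which truthful answers are optimal for every type when nobody else speaks.*

Only the two central cells are constrained, so the others may be arbitrarily short. General WAIT gives the agents such turns one after another.

### 5.2 Optimality among All Protocols

Let $\bar q_i=(1-\delta)\sum_{t\ge0}\delta^tq_{i,t}$ and $q_{i,\infty}=\lim_tq_{i,t}$.

**Lemma 5.4.** *Let $\chi_i$ be measurable functions with $|\chi_i|\le1$ and $\chi_i(\theta)(\theta-c)\ge0$. In every equilibrium of every protocol,*
$$\sum_iw_i^2\,\mathbb E[\chi_i(\theta_i)(\bar q_i-\mu_i)]\ge-C\kappa^{7/6}, \tag{5}$$
$$\sum_iw_i^2\,\mathbb E[\chi_i(\theta_i)(q_{i,\infty}-\bar q_i)]\ge-C\kappa^{7/6}. \tag{6}$$

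Thus estimates cannot, on average, drift against the agents' wishes. The difficulty is that an agent can be rewarded by making the *others* reveal less, which lowers the variance of the model. The proof shows that these rewards are negligible in aggregate, even over infinitely many rounds.

**Theorem 5.5.** *Let $L^*_\infty$ be the infimum of $L_\infty$ over all protocols and equilibria. For every $\delta\in(0,1)$,*
$$\sum_iw_i^2\varphi_i-C\kappa^{7/6}\;\le\;L^*_\infty\;\le\;\sum_iw_i^2\varphi_i+C\kappa^{4/3}.$$
*The upper bound is met by a protocol that ends after finitely many rounds.*

Both remainders are $o(L^{\rm bab})$ as $\kappa\to0$, and the answer does not depend on the agents' patience.

**Corollary 5.6.** *For a uniform prior, $\varphi_i=\sigma_i^2\min\{b_i,1\}^3$.*

This improves on the limit of (2) at every bias $b<1$, since
$$\frac{1+3b^2}{4}-b^3=\frac{(1-b)(1+b+4b^2)}{4}>0 .$$
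At $b=1/2$, for example, the remaining fraction falls from $7/16$ to $1/8$.

## 6 EXTENSION TO THE COST OF WAITING

Now let all agents share one symmetric prior, centered on $[-R,R]$, with variance $\sigma^2$. For $z\in(0,R]$, define
$$h(z)=\mathbb E\big[|\theta|\;\big|\;|\theta|\le z\big],\qquad \bar e(z)=\sigma^2-h(z)\,\mathbb E|\theta|,$$
$$e(z)=\mathbb E\big[(|\theta|-h(z))^2\mathbf 1\{|\theta|\le z\}\big].$$

**Theorem 6.1.**

*(a) Every equilibrium has $\bar L\ge\kappa\bar e(R)-C\kappa^{7/6}$. If it has $\bar L\le\kappa\bar e(z)$, then $L_\infty\ge\kappa e(z)-C\kappa^{7/6}$.*

*(b) Fix the prior, $z$ and $\varepsilon>0$. For all sufficiently small $\kappa$ and every $\delta$, some equilibrium has $\bar L\le\kappa(\bar e(z)+\varepsilon)$ and $L_\infty\le\kappa(e(z)+\varepsilon)$.*

All positive types want to push the model upward, so they must receive nearly the same discounted influence $h$. Estimates cannot drift against them, so types below $h$ must be pooled. A large $h$ makes the early models good, and a small $h$ makes the final model good.

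**Corollary 6.2.** *For a common uniform prior, the asymptotic frontier is*
$$\frac{L_\infty}{L^{\rm bab}}=\frac{16}{27}\left(1-\frac{\bar L}{L^{\rm bab}}\right)^3,\qquad \frac14\le\frac{\bar L}{L^{\rm bab}}\le1 .$$
*Moreover, if $C\kappa^{1/6}\le\varepsilon\le1/2$, any equilibrium with $L_t\le\varepsilon L^{\rm bab}$ has*
$$t\ge\frac{\log(1/(27\varepsilon))}{3\log(1/\delta)}.$$

PAID is the endpoint $(1/4,1/4)$. At the other endpoint the system learns everything, but its discounted error is that of babbling. The second statement shows that the number of rounds in Theorem 4.2 has the optimal order.

## 7 CASE STUDY: FOUR EQUAL AGENTS

Take $w_i=1/4$, $\delta=1/2$, and parameters uniform on $[-1,1]$. Rescaling the range does not affect error ratios. By (2), PAID leaves $1/5$ of the babbling error.

Run WAIT with $K=2$ and $\eta=1/20$. The bands meet at $2/3$ and have means $1/3$ and $5/6$. Equation (3) gives $D_1=1/20$ and $D_2=1/45$, so $T=6$. The gains from the two claims are proportional to
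$$\frac{|\theta|}{30}-\frac1{720}\qquad\text{and}\qquad\frac{|\theta|}{27}-\frac5{1296},$$
which cross at $|\theta|=2/3$.

The late branch leaves $1/12$ of the babbling error. With two bits per agent, the ratio from round $6$ on is therefore at most $\frac1{20}+\frac{19}{20}\cdot\frac1{12}<0.13$.

## 8 CONCLUSION

With repeated deployment, the only asymptotically permanent error comes from the agents' blind intervals. For identical symmetric priors, we also determined the discounted cost of removing the rest.

Our constructions give exact equilibria, but these are not unique and they reveal the parameters only approximately. Our lower bounds concern public conversation with a system that follows (1). The frontier for asymmetric priors and the number of rounds needed in Theorem 5.5 remain open.

## A PROOF OF THEOREM 4.2

We repeatedly use the following *sorting fact*. Let $x_0<\dots<x_K$, and suppose that each difference $V_{k+1}-V_k$ is nondecreasing and vanishes at $x_k$. Then $V_k$ is largest among $V_1,\dots,V_K$ on $[x_{k-1},x_k]$, as one sees by summing differences.

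**The schedule.** Drop the index $i$ and put $\Delta=R/(K+1)$. For $1\le k<K$,
$$2x_k-wm_{k+1}\ge2x_k-x_{k+1}=k\Delta,\qquad 0<m_{k+1}-m_k\le3\Delta .$$
So (3) has a positive solution, and
$$\frac{D_{k+1}m_{k+1}}{D_km_k}=1+\frac{w(m_{k+1}-m_k)}{2x_k-wm_{k+1}}\in\left(1,\,1+\frac3k\right]. \tag{7}$$
The choice of $T$ gives $p_k\in(0,1)$.

**Incentives.** Let the others be truthful. Suppose the agent claims band $k$ and announces sign $s$ when asked. Then $a_t=wsm_kI_t+Z_t$, where $I_t$ indicates that he has announced a sign and $Z_t$ is the others' contribution. He cannot affect the law of $Z_t$.

When choosing $s$, he has seen only bands and lotteries. Given these, the others' signs are fair coins, so $Z_t$ has conditional mean zero. Also,
$$(1-\delta)\sum_t\delta^t\,\mathbb EI_t=\eta p_k+(1-\eta)\delta^T=D_k .$$
Hence $s=\operatorname{sign}\theta$ is optimal, and his loss is then a term independent of $k$ minus $wD_kg_k(|\theta|)$. By (3), (7) and the sorting fact, his true band is optimal.

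**Error and time.** Every band has width at most $2\Delta$, so for $t\ge T$ we have $L_t\le\eta L^{\rm bab}+\kappa/K^2$. Taking $\eta=\varepsilon/2$ and $K=\lceil M\sqrt{24/\varepsilon}\,\rceil$ gives $L_t\le\varepsilon L^{\rm bab}$.

The product of the ratios (7) is at most $K^3$. The density bounds give $m_1\ge\Delta/M^2$, so $m_K/m_1\le M^2(K+1)$. Therefore $\min_kD_k\ge\eta/(CK^4)\ge\varepsilon^3/C$, which bounds $T$. ∎

## B PROOF OF LEMMA 5.3

When the system estimates his parameter as $y\in[0,1]$, type $\theta$ loses
$$\ell_\theta(y)=\big(\theta-a-w(y-\mu)\big)^2 .$$
This is convex in $y$. It is strictly decreasing if $\theta\ge a+w$ and strictly increasing if $\theta\le a-w$.

The *plan* of a cell is to answer as its types truthfully would. The problem after a pause does not depend on the pause's length, so every type has an optimal strategy that is a plan.

A plan induces a discount-weighted distribution of the estimate. If $Y$ has this distribution, the loss is $\mathbb E\ell_\theta(Y)$. Prefixing a pause with factor $\lambda$, during which the estimate is $y$, changes the loss to $(1-\lambda)\ell_\theta(y)+\lambda\mathbb E\ell_\theta(Y)$.

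Fix any $x\in[a-w,a+w]$, and call cells *left* or *right* according to their side of $x$. By (4), all left cells have means below $\mu$ and all right cells have means above $\mu$.

**Step 1: Building the turn backward.** Start with the last question, which separates the two outermost cells. We prefix further questions one at a time, moving inward on each side. Let $y$ be the mean of $\theta$ on the union of the cells scheduled so far. This is the system's estimate just before their questions begin.

If some right cell is unscheduled, define:

- $m^+$, the mean of the next right cell;
- $u$, the cutoff between that cell and the innermost scheduled right cell;
- $y^+$, the solution of $\ell_u(y^+)=\mathbb E\ell_u(Y)$, where $Y$ belongs to the plan of that scheduled cell.

Define $m^-$, $l$ and $y^-$ in the same way on the left. On each side that has unscheduled cells, we maintain the respective inequalities
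$$y^+>y,\quad y^+\ge m^+;\qquad\qquad y^-<y,\quad y^-\le m^-. \tag{8}$$
They hold initially, when $y^\pm$ are the means of the outermost cells. Set
$$\lambda^+=\frac{[\ell_u(y)-\ell_u(m^+)]_+}{\ell_u(y)-\ell_u(y^+)},\qquad \lambda^-=\frac{[\ell_l(y)-\ell_l(m^-)]_+}{\ell_l(y)-\ell_l(y^-)}, \tag{9}$$
with the value $0$ on a side that has no unscheduled cells. By (8), the denominators are positive and both numbers lie in $[0,1]$.

We claim that $\lambda=\max\{\lambda^+,\lambda^-\}$ is positive. If both sides have unscheduled cells, then $m^-<m^+$, so $m^+>y$ or $m^-<y$. If only right cells are unscheduled, their means exceed $\mu$, so $y<\mu<m^+$. The remaining case is symmetric.

Prefix a pause with factor $\lambda$. It multiplies each denominator in (9) by $\lambda$, so (8) still holds. Suppose $\lambda=\lambda^+$; the other case is symmetric. Then now $y^+=m^+$.

Next prefix the question about the next right cell. The new $y$ lies strictly between the old $y$ and $m^+$. The new $y^+$, if needed, is the mean of the added cell. Thus (8) is preserved, and we continue until all cells are scheduled.

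**Step 2: Noncentral cutoffs.** At the question just added, type $u$ gets $m^+$ forever by answering yes. The plan of the outer neighboring cell gives $Y$ with $\mathbb E\ell_u(Y)=\ell_u(m^+)$. So type $u$ is indifferent, and Jensen's inequality gives $\mathbb EY\ge m^+$.

The two plans agree at all earlier questions. Hence the indifference and the ordering of their mean estimates also hold from the start of the turn. The left side is symmetric.

**Step 3: The central cutoff.** The first question concerns a cell adjacent to $x$, say the right one. Its plan gives a constant estimate $Y_R>\mu$. Under the plan of the left central cell, only right cells are excluded before that cell is identified, so $Y_L<\mu$ surely. The same conclusion $Y_L<\mu<Y_R$ holds in the symmetric case. Therefore
$$G(x)=\mathbb E\ell_x(Y_R)-\mathbb E\ell_x(Y_L),$$
computed in the turn built for $x$, satisfies $G(a-w)>0>G(a+w)$.

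The value $G(x)$ does not depend on how ties in (9) are broken. If $\lambda^+=\lambda^-$ and one cell is added, the other is added next with $\lambda=1$. Both orders give the same state and the same distributions of estimates.

To prove continuity, let $x_j\to x$. Every subsequence has a further subsequence along which cells are added in a fixed order. Cell means and probabilities are continuous in $x$. By induction on the steps, the states converge to those of a valid run at $x$. Indeed, (8) keeps the denominators of that run positive, so $\lambda^\pm$ converge, and the chosen side still attains the maximum in the limit. Hence $G(x_j)\to G(x)$.

Choose $x$ with $G(x)=0$. Every cutoff type is now indifferent between its two adjacent plans, and $\mathbb EY$ is nondecreasing from left to right. The loss of a plan is $\theta^2-2\theta(a+w(\mathbb EY-\mu))$ plus a term independent of $\theta$. The sorting fact, applied to the negative losses, completes the proof. ∎

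## C PROOF OF LEMMA 5.4

For $t\ge-1$, put
$$\bar q_{i,t}=(1-\delta)\sum_{n\ge1}\delta^{n-1}q_{i,t+n},\qquad W_t=(1-\delta)\sum_{n\ge1}\delta^{n-1}(a_{t+n}-a_t)^2,$$
$$d_{i,t}=\mathbb E[\bar q_{i,t}-q_{i,t}\mid\theta_i,H_t],\qquad \xi_{i,t}=\mathbb E[W_t\mid\theta_i,H_t]-\mathbb E[W_t\mid H_t].$$
Note that $a_{-1}=c$ and $\bar q_{i,-1}=\bar q_i$.

**Step 1: A deviation.** For $j\ne i$ and $s>t$, conditional independence gives $q_{j,s}=\mathbb E[\theta_j\mid\theta_i,H_s]$. Hence $\mathbb E[q_{j,s}\mid\theta_i,H_t]=q_{j,t}$. Agent $i$'s normalized equilibrium loss after round $t$ is therefore
$$(\theta_i-a_t)^2-2w_i(\theta_i-a_t)d_{i,t}+\mathbb E[W_t\mid\theta_i,H_t].$$

He could instead draw a fresh type from the law of $\theta_i$ given $H_t$ and imitate it from then on. The future transcript would have its equilibrium law given $H_t$. Since $(a_t)$ is a martingale, his loss would be $(\theta_i-a_t)^2+\mathbb E[W_t\mid H_t]$. Thus, almost surely,
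$$2w_i(\theta_i-a_t)\,d_{i,t}\ge\xi_{i,t}. \tag{10}$$

**Step 2: Total variance.** Independence gives $\mathbb E(S-c)^4\le3\kappa^2$, so $\|W_{-1}\|_2\le\sqrt3\,\kappa$. Next,
$$(1-\delta)\sum_{t\ge0}W_t=\sum_{n\ge1}(1-\delta)^2\delta^{n-1}\sum_{r=0}^{n-1}\;\sum_{j\ge0}\big(a_{r+(j+1)n}-a_{r+jn}\big)^2 .$$
Burkholder's inequality [4] states that every martingale $(X_j)$ satisfies
$$\Big\|\sum_j(X_{j+1}-X_j)^2\Big\|_2\le C\sup_j\|X_j-X_0\|_4^2$$
with an absolute constant. So each innermost sum has $L^2$ norm at most $C\kappa$. Since $\sum_nn(1-\delta)^2\delta^{n-1}=1$,
$$\Big\|(1-\delta)\sum_{t\ge0}W_t\Big\|_2\le C\kappa. \tag{11}$$

**Step 3: Summing over agents.** Put $\rho=\kappa^{1/6}$. We may set $\chi_i=0$ where $|\theta-c|<2\rho$, since this changes (5) and (6) by $O(\kappa\rho)$.

Let $\tau$ be the first $t\ge0$ with $|a_t-c|>\rho$. Doob's inequality gives $\Pr(\tau<\infty)\le\kappa/\rho^2$. For $-1\le t<\tau$, define
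$$\psi_{i,t}=\frac{\chi_i(\theta_i)}{\theta_i-a_t}\ge0,\qquad \Gamma_t=\sum_iw_i\big(\psi_{i,t}-\mathbb E[\psi_{i,t}\mid H_t]\big),$$
with $\psi_{i,t}=0$ where $\chi_i=0$. Set $\Gamma_t=0$ for $t\ge\tau$.

Multiply (10) by $w_i\psi_{i,t}\mathbf 1\{t<\tau\}$, sum over $i$, and take expectations. This gives
$$2\sum_iw_i^2\,\mathbb E[\mathbf 1\{t<\tau\}\chi_i(\theta_i)d_{i,t}]\ge\mathbb E[W_t\Gamma_t]. \tag{12}$$

By independence, $\|\Gamma_{-1}\|_2\le\sqrt\kappa/\rho$. For $t<\tau$ we have $|\psi_{i,t}-\psi_{i,-1}|\le|a_t-c|/(2\rho^2)$, and hence
$$|\Gamma_t|\le|\Gamma_{-1}|+\big|\mathbb E[\Gamma_{-1}\mid H_t]\big|+|a_t-c|/\rho^2 .$$
Doob's $L^2$ inequality now yields
$$\big\|\sup_t|\Gamma_t|\big\|_2\le C\sqrt\kappa/\rho^2=C\kappa^{1/6}. \tag{13}$$
Inequality (5) follows from (12) at $t=-1$ and Cauchy–Schwarz.

**Step 4: Summing over time.** For $t\ge0$, let $X_{i,t}=\mathbb E[\bar q_{i,t-1}\mid\theta_i,H_t]\in[0,1]$. Since $\bar q_{i,t-1}=(1-\delta)q_{i,t}+\delta\bar q_{i,t}$,
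$$\mathbb E[X_{i,t+1}-X_{i,t}\mid\theta_i,H_t]=(1-\delta)d_{i,t}.$$
Multiply (12) by $1-\delta$ and sum over $0\le t<n$. By (11), (13) and Cauchy–Schwarz,
$$\sum_iw_i^2\,\mathbb E[\chi_i(\theta_i)(X_{i,n\wedge\tau}-X_{i,0})]\ge-C\kappa^{7/6}.$$
Replacing $n\wedge\tau$ by $n$ costs at most $\kappa\Pr(\tau<\infty)\le\kappa^{5/3}$. Finally, $\mathbb E[\chi_iX_{i,0}]=\mathbb E[\chi_i\bar q_i]$, and $\mathbb E[\chi_iX_{i,n}]\to\mathbb E[\chi_iq_{i,\infty}]$ by bounded convergence. This proves (6). ∎

## D PROOFS OF THEOREM 5.5 AND COROLLARY 5.6

**Lower bound.** If $\theta+\chi(\theta)$ is nondecreasing, its conditional covariance with $\theta$ given the whole transcript is nonnegative. Hence
$$\mathbb E(\theta_i-q_{i,\infty})^2\ge\mathbb E[\chi(\theta_i)(q_{i,\infty}-\theta_i)]. \tag{14}$$

Let $z_i$ be the endpoint of $J_i$ farther from $c$, and take $\chi_i(\theta)=(z_i-\theta)\mathbf 1\{\theta\in J_i\}$. This function meets the conditions of both (14) and Lemma 5.4. Since $\mathbb E[(\mu_i-\theta_i)\mathbf 1\{\theta_i\in J_i\}]=0$, we have $\mathbb E[\chi_i(\theta_i)(\mu_i-\theta_i)]=\varphi_i$. Thus
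$$L_\infty\ge\sum_iw_i^2\varphi_i+\sum_iw_i^2\,\mathbb E[\chi_i(\theta_i)(q_{i,\infty}-\mu_i)].$$
Adding (5) and (6) bounds the last sum below by $-C\kappa^{7/6}$.

**Upper bound: choosing the cells.** Put $\rho=\kappa^{1/3}$, so that $w_i\le\rho$. We may assume $\rho$ is small, since otherwise babbling suffices. Differentiating the conditional mean and using the density bounds shows that both partial derivatives of $\nu$ lie in $[1/(2M^4),M^2]$ almost everywhere.

Call agent $i$ *usable* if $[c-4\rho,c+4\rho]\subseteq[A_i,B_i]$. An unusable agent has $\sigma_i^2\le\varphi_i+O(\rho)$. This is immediate if $c\notin(A_i,B_i)$. If $A_i<c<A_i+4\rho$, then $J_i=[c,z_i]$, and $\nu(c,z_i)=\nu(A_i,B_i)$ forces $B_i-z_i=O(\rho)$. The other end is symmetric. Unusable agents never speak.

For a usable agent, set
$$l_1=\max\{A_i,\min J_i-7M^6\rho\},\qquad u_1=\min\{B_i,\max J_i+7M^6\rho\},$$
and cut the rest of his range into cells of length at most $\rho$.

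We have $\nu(c-3\rho,u_1)>\mu_i$. If $u_1=B_i$, this holds because $c-3\rho>A_i$. Otherwise it follows from $\nu(c,\max J_i)\ge\mu_i$ and the derivative bounds. Symmetrically, $\nu(l_1,c+3\rho)<\mu_i$.

So Lemma 5.3 applies whenever $|a-c|\le2\rho$. The expected residual variance after the turn is at most
$$\mathbb E[(\theta_i-\mu_i)^2\mathbf 1\{l_1<\theta_i<u_1\}]+\rho^2=\varphi_i+O(\rho). \tag{15}$$

**Upper bound: joining the turns.** Visit the usable agents in a fixed order. An agent gets a turn if the current model is within $\rho$ of $c$, or if he is the last usable agent. Otherwise he is skipped. A turn moves the model by at most $\rho$, so every turn starts with $|a-c|\le2\rho$. Fix one turn for each agent and starting model. Only finitely many models can then occur.

An agent's answers affect how much later agents reveal. We cancel this effect by inserting pauses, working backward through the order.

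Suppose the protocol after agent $i$ has been built. Let $v(a')$ be the discounted average of $\mathbb E(a_t-a')^2$ when that protocol starts from model $a'$. It is positive because the last usable agent always speaks. Let $v_{\min}>0$ be its minimum over the possible $a'$. Pad agent $i$'s turn with silence to a fixed length, and follow it with a pause of factor $v_{\min}/v(a')$.

Later movements of the model have conditional mean zero, whatever agent $i$ has said. They therefore add only their discounted variance to his loss, and the pause makes this a constant. His problem is exactly that of Lemma 5.3, so truthful answers form an equilibrium.

The models after successive turns form a martingale of variance at most $\kappa$. Some usable agent is thus skipped with probability at most $\kappa/\rho^2=\rho$. Together with (15), this gives $L_\infty\le\sum_iw_i^2\varphi_i+O(\kappa\rho)$. ∎

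**Corollary 5.6.** For a uniform prior, $J_i$ is centered at $\mu_i$ and covers a fraction $\min\{b_i,1\}$ of the range. Its probability is that fraction, and its conditional variance is $\sigma_i^2$ times the square of that fraction. ∎

## E PROOFS OF THEOREM 6.1 AND COROLLARY 6.2

**Part (a).** Here $c=0$. Let $\zeta$ satisfy $|\zeta|\le C$ and have mean zero on each of $\{\theta>0\}$ and $\{\theta<0\}$. We first show that
$$\Big|\sum_iw_i^2\,\mathbb E[\zeta(\theta_i)\bar q_i]\Big|\le C\kappa^{7/6}. \tag{16}$$

Write $Q_i(\theta)=\mathbb E[\bar q_i\mid\theta_i=\theta]$, $\xi_i=\xi_{i,-1}$ and $\rho=\kappa^{1/6}$. Type $\theta$ does not gain by imitating $\theta'$ from the start, so
$$2w_i\theta\,\big(Q_i(\theta)-Q_i(\theta')\big)\ge\xi_i(\theta)-\xi_i(\theta').$$
Combine this with the same inequality for the types exchanged. For $\theta,\theta'$ of the same sign and of magnitude at least $\rho$, we get
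$$|Q_i(\theta)-Q_i(\theta')|\le\frac{|\xi_i(\theta)|+|\xi_i(\theta')|}{2w_i\rho}.$$

Let $\theta_i'$ be a fresh draw from the prior conditioned on having the sign of $\theta_i$. Then $\mathbb E[\zeta(\theta_i)Q_i(\theta'_i)]=0$, and hence
$$|\mathbb E[\zeta(\theta_i)\bar q_i]|\le C\rho+\frac{C\,\mathbb E|\xi_i|}{w_i\rho}.$$
The $\xi_i$ are projections of $W_{-1}$ onto mutually orthogonal subspaces, so $\sum_i\mathbb E\xi_i^2\le3\kappa^2$. By Cauchy–Schwarz, $\sum_iw_i\mathbb E|\xi_i|\le\sqrt3\,\kappa^{3/2}$. This proves (16).

Since $\mathbb E[\theta_iq_{i,t}]=\mathbb Eq_{i,t}^2$,
$$\kappa\sigma^2-\bar L=\sum_iw_i^2\,\mathbb E[\theta_i\bar q_i]. \tag{17}$$
Apply (16) to $\zeta(\theta)=\theta-\mathbb E|\theta|\operatorname{sign}\theta$, and use $\mathbb E|\bar q_i|\le\mathbb E|\theta|$. The right side of (17) is then at most $\kappa(\mathbb E|\theta|)^2+C\kappa^{7/6}$. This is the first claim.

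For the second claim, take
$$\chi(\theta)=\operatorname{sign}(\theta)\,[z-|\theta|]_+,\qquad \beta=\mathbb E|\chi|/\mathbb E|\theta|\le C .$$
Apply in turn (14), (6), inequality (16) with $\zeta=\chi-\beta\theta$, and (17). We obtain
$$L_\infty\ge\beta(\kappa\sigma^2-\bar L)-\kappa\,\mathbb E[\theta\chi(\theta)]-C\kappa^{7/6}.$$
If $\bar L\le\kappa\bar e(z)$, the first two terms sum to at least
$$\kappa\,\mathbb E\big[(h(z)-|\theta|)\,[z-|\theta|]_+\big]=\kappa e(z).$$

**Part (b).** Assume $\varepsilon<1$. Use $[0,z]$ as the first band, and cut $[z,R]$ into bands of width at most $\varepsilon/2$. Write $x_k$, $m_k$ and $g_{i,k}$ as in Definition 4.1. The protocol has three steps.

1. All agents announce their bands.
2. Still before deployment $0$, agent $i$ in band $k$ is called independently with probability $p_{i,k}$, where $p_{i,1}=1$. Called agents announce their signs simultaneously.
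3. If $|a_0|<z$, the remaining agents announce their signs simultaneously just before a deployment $T\ge1$.

With the others truthful, agent $i$'s loss is
$$\mathbb E(\theta_i-a_0)^2+\delta^T\,\mathbb E\big[(\theta_i-a_T)^2-(\theta_i-a_0)^2\big].$$

*Signs.* If he is called in step 2, the second expectation equals $\mathbb E(a_T-a_0)^2$. By the symmetry that flips all signs, this does not depend on the sign he announces. The first term then makes his true sign optimal.

In step 3, he prefers the sign of $\theta_i-a_0$. If his band was truthful, this is his true sign, because $|\theta_i|\ge z>|a_0|$.

*Bands.* Up to a term independent of $k$, the negative of his optimal loss after claiming band $k$ is
$$V_{i,k}(|\theta_i|)=w_ip_{i,k}\,g_{i,k}(|\theta_i|)-\delta^Tr_{i,k}(|\theta_i|;p).$$
Here $r_{i,k}$ is the second expectation above, minimized over his finitely many strategies for step 3. It is even in $\theta_i$ by symmetry and does not depend on $T$. It is also bounded by $1$, continuous in $p$, and $2$-Lipschitz in $\theta_i$.

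Consider the equations $V_{i,k+1}(x_k)=V_{i,k}(x_k)$ in the unknowns $(p_{i,k})_{k\ge2}$. For small $\kappa$, omitting the $r$ terms leaves an invertible triangular linear system. Its solution $p^0$ satisfies $p^0_{i,k}\to h(z)/m_k\in(0,1)$ for $k\ge2$ as $\kappa\to0$, uniformly in $i$. By the identity in (7), $p^0_{i,k}m_k$ is strictly increasing in $k$.

Fix the weights with $\kappa$ small, and take a closed box around $p^0$ inside the open unit cube. Map $p$ to the solution of the linear system with the $r$ terms evaluated at $p$. This map is continuous, and it converges uniformly to $p^0$ as $T\to\infty$. For large $T$, Brouwer's theorem gives a fixed point, and the fixed points tend to $p^0$.

At such a point, $V_{i,k+1}-V_{i,k}$ has slope at least
$$2w_i(p_{i,k+1}m_{k+1}-p_{i,k}m_k)-4\delta^T,$$
which is positive for large $T$. By the sorting fact, true bands are optimal.

*Errors.* For small $\kappa$ and then large $T$,
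$$\bar L\le L_0=\sum_iw_i^2\Big(\sigma^2-\sum_k\Pr(\text{band }k)\,p_{i,k}m_k^2\Big)\le\kappa(\bar e(z)+\varepsilon).$$
Since $\Pr(|a_0|\ge z)\le\kappa/z^2$, we also have
$$L_\infty\le\kappa\big(e(z)+\varepsilon^2/4+\kappa/z^2\big)\le\kappa(e(z)+\varepsilon).\qquad∎$$

**Corollary 6.2.** For the uniform prior, $h(z)=z/2$, so
$$\bar e(z)/\sigma^2=1-\frac{3z}{4R},\qquad e(z)/\sigma^2=\frac{z^3}{4R^3}.$$
Eliminating $z$ gives the frontier.

If $L_t\le\varepsilon L^{\rm bab}$ with $\varepsilon\le1/2$, monotonicity of the errors gives $\bar L\le(1-\delta^t/2)L^{\rm bab}$. Theorem 6.1(a) with $z=2R\delta^t/3$ then yields $\varepsilon\ge\frac2{27}\delta^{3t}-C\kappa^{1/6}$. When $C\kappa^{1/6}\le\varepsilon$, it follows that $\delta^{3t}\le27\varepsilon$. ∎
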